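# A DETERMINANT INEQUALITY FOR THE MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

For a parameter ranging over $\mathbf R^p$ with $p\ge2$, the minimax risk under quadratic loss can be an arbitrarily small fraction of the least value of the Cramér-Rao bound. We show that a valid bound results when the arithmetic mean of the eigenvalues of the inverse information matrix is replaced by their geometric mean, and that no better bound can be expressed through these eigenvalues. For $p\ge3$ the bound is attained whatever the eigenvalues are. For $p\le2$ it is attained only by the spherical normal shift.

## 1. Introduction

Sato and Akahira [17] derived lower bounds for the minimax risk $r^*$ of a real parameter from the Bayes risk inequalities of Borovkov and Sakhanienko [5] and Brown and Gajek [7]. With $V$ the inverse of the Fisher information $I$, they proved that $r^*\ge\liminf_{\theta\to\infty}V(\theta)$, and they studied when equality can hold. On the line, therefore, bias never brings the maximum risk below the least value of the Cramér-Rao (C-R) bound.

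Our aim is to find what remains of this principle for a vector parameter, whose C-R bound is $\operatorname{tr}V$. How small can $r^*$ be if the eigenvalues of $V(\theta)$ are given at every $\theta$? We have not found this question in the literature. For constant eigenvalues on $\mathbf R^p$, the answer turns out to be $p(\det V)^{1/p}$.

Bayes risk inequalities for vector parameters are given by Gill and Levit [13], Takatsu and Kuchibhotla [20] and Young [21]. The one closest in form to ours is that of Efroimovich [11] (see also [1]), which involves the determinant of an *average* of the matrices $I(\theta)$. That determinant can be large even if $\det I(\theta)\equiv0$. Indeed, Example 2.2 shows that no positive bound for the Bayes risk depends only on the prior density and $\det I(\cdot)$. Optimization over the bias, as in Brown and Low [8] and Ben-Haim and Eldar [2], leaves a separate variational problem for each model. We apply instead a covering and volume argument, of the kind used in geometry by Besicovitch [3], to the mean of the estimator. The geometric mean has an analogue in Dykhne's formula [10] for the conductivity of a plane medium.

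Section 2 contains the inequality, which for the first time, to our knowledge, bounds $r^*$ for a fixed sample through $\det I$ alone. Section 3 proves its optimality, using a theorem of Dacorogna and Marcellini [9], and decides when it is attained. Section 4 treats restricted parameter spaces and large samples.

## 2. A determinant bound: fixed sample case

Let $X$ have density $f_\theta$ with respect to a $\sigma$-finite measure $\nu$, where $\theta$ belongs to an open set $\Theta\subset\mathbf R^p$. For an estimator $T$ with values in $\mathbf R^p$, put
$$R(\theta,T):=E_\theta|T-\theta|^2,\qquad R^*(T):=\sup_\theta R(\theta,T),\qquad r^*:=\inf_TR^*(T).$$
For $n$ independent copies of $X$ we write $r_n^*$. The following regularity condition is imposed on all models in this paper.

(2a) The map $\theta\mapsto\xi_\theta:=\sqrt{f_\theta}\in L^2(\nu)$ is locally Lipschitz.

By Rademacher's theorem for Hilbert space valued maps, $\xi$ is differentiable at a.e. $\theta$. At such points define
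$$I_{ij}(\theta):=4\int\partial_i\xi_\theta\,\partial_j\xi_\theta\,d\nu,\qquad v(\theta):=\{\det I(\theta)\}^{-1/p}\in(0,\infty],$$
and $V:=I^{-1}$ where it exists. A sample of size $n$ again satisfies (2a), with information $nI$. By the *normal model with mean $u$* we mean $X\sim N(u(\theta),\mathrm{Id})$, where $u$ is locally Lipschitz. It satisfies (2a), and $I=Du^\top Du$.

If $r^*<\infty$, a minimax estimator exists. To see this, take $\{\theta_i\}$ dense in $\Theta$ and $c_i>0$ with $\sum c_i(1+|\theta_i|^2)<\infty$. By (2a), $Q:=\sum c_iP_{\theta_i}$ dominates the model. A minimizing sequence is bounded in $L^2(Q)$, so suitable convex combinations of its tails converge $Q$-a.e. Their limit is minimax by convexity and Fatou's lemma.

For an estimator $T$ with $R^*(T)<\infty$, let $m(\theta):=E_\theta T$ and $b(\theta):=m(\theta)-\theta$, and let $C(\theta)$ be its covariance matrix. We first record the C-R inequality in the form we need.

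LEMMA 2.1. *The map $m$ is locally Lipschitz. For a.e. $\theta$ and all $a,h\in\mathbf R^p$,*
$$a^\top Dm\,h=2\int a^\top(T-m)\,\xi_\theta\,(D\xi_\theta h)\,d\nu,\qquad (a^\top Dm\,h)^2\le(a^\top Ca)(h^\top Ih),\tag{2.1}$$
*and consequently*
$$(\det Dm)^2\le\det C\,\det I.\tag{2.2}$$

PROOF. We have
$$m(\theta')-m(\theta)=\int\{T-m(\theta)\}(\xi_{\theta'}+\xi_\theta)(\xi_{\theta'}-\xi_\theta)\,d\nu .$$
The $L^2$ norm of $\{T-m(\theta)\}\xi_{\theta'}$ is at most $2R^*(T)^{1/2}+|\theta'-\theta|$, so $m$ is locally Lipschitz. As $\theta'\to\theta$, this function tends to $\{T-m(\theta)\}\xi_\theta$ in $L^2$ on each set $\{|T|\le M\}$, and hence weakly in $L^2(\nu)$. The difference quotients of $\xi$ converge strongly. This gives the identity in (2.1), and the Schwarz inequality gives the second part. It follows that $(C+\epsilon\,\mathrm{Id})^{-1/2}Dm\,(I+\epsilon\,\mathrm{Id})^{-1/2}$ has operator norm at most 1. Take its determinant and let $\epsilon\downarrow0$. □

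For an open set $U$, let $U_\rho$ be the set of $y$ such that the closed ball with centre $y$ and radius $\rho$ lies in $U$. Lebesgue measure is written $|U|$.

LEMMA 2.2. *Let $U\subset\mathbf R^k$ be open, and let $m:U\to\mathbf R^k$ be locally Lipschitz with $|m(\theta)-\theta|\le\rho$. If a Borel function $\phi\ge0$ vanishes outside $U_\rho$, then*
$$\int\phi(y)\,dy\le\int_U\phi(m(\theta))\,|\det Dm(\theta)|\,d\theta .$$

PROOF. For $y\in U_\rho$, the map $\theta\mapsto y+\theta-m(\theta)$ sends the closed ball with centre $y$ and radius $\rho$ continuously into itself. By Brouwer's theorem it has a fixed point, so $m^{-1}(y)$ is not empty. By the area formula ([12], Section 3.2), the right-hand side equals $\int\phi(y)\,\#m^{-1}(y)\,dy$. □

For a Lipschitz function $\psi$ on $\mathbf R^p$, put
$$L_\rho(\theta):=\sup_{0<|h|\le\rho}|\psi(\theta+h)-\psi(\theta)|/|h| .$$

THEOREM 2.1. *Let $0<r<\infty$ and $r^*\le r$. Then, for every open $U\subset\Theta$,*
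$$|U_{\sqrt r}|\le\Big(\frac rp\Big)^{p/2}\int_U\sqrt{\det I}\,d\theta .\tag{2.3}$$
*Moreover, for every compactly supported Lipschitz function $\psi$ vanishing outside $\Theta_{\sqrt r}$,*
$$\int\psi^2d\theta\le\Big(\frac rp\Big)^{p/2}\int_\Theta\Big(\psi^2+\frac{2r}{p}L_{\sqrt r}^2\Big)\sqrt{\det I}\,d\theta .\tag{2.4}$$

PROOF. Let $T$ be minimax. Then $|b|^2+\operatorname{tr}C\le r$. Since $\det C\le(\operatorname{tr}C/p)^p$, (2.2) gives
$$|\det Dm|\le\Big(\frac rp\Big)^{p/2}(1-x)^{p/2}\sqrt{\det I},\qquad x:=\frac{|b|^2}{r}\in[0,1].\tag{2.5}$$
Lemma 2.2 with $\rho=\sqrt r$ and $\phi$ the indicator of $U_{\sqrt r}$ now yields (2.3). Next, by the Schwarz inequality,
$$\psi(m)^2\le(|\psi|+L_{\sqrt r}|b|)^2\le\Big(\psi^2+\frac{2r}pL_{\sqrt r}^2\Big)\Big(1+\frac{px}2\Big).$$
Also $(1+px/2)(1-x)^{p/2}\le e^{px/2}e^{-px/2}=1$. Thus (2.4) follows from (2.5) and Lemma 2.2 with $\phi=\psi^2$. □

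THEOREM 2.2. (I) *Let $B\subset\Theta$ be an open ball of radius $\delta$, and put $v_B:=\big(|B|^{-1}\int_B\sqrt{\det I}\,d\theta\big)^{-2/p}$. Then*
$$r^*\ge\Big(\frac1\delta+\frac1{\sqrt{pv_B}}\Big)^{-2}.\tag{2.6}$$

(II) *If $\Theta=\mathbf R^p$, then*
$$r^*\ge p\,v_\infty,\qquad v_\infty:=\operatorname*{ess\,lim\,inf}_{|\theta|\to\infty}\,v(\theta).\tag{2.7}$$

PROOF. Let $r>r^*$. If $\sqrt r<\delta$, then (2.3) with $U=B$ reads $\delta-\sqrt r\le\delta\{r/(pv_B)\}^{1/2}$. If $\sqrt r\ge\delta$, this inequality is trivial. Letting $r\downarrow r^*$ gives (2.6). For (II), apply (2.6) to balls whose radii and distances from the origin tend to infinity. □

REMARKS. (i) For $p=1$, (2.7) and its one-sided version correspond to Theorem 2.1 of [17]. For $p=1$ and constant $I$, (2.6) is the bound in Example 3 of Young [21].

(ii) Let $\Theta$ be a ball of radius $\delta$ on which $I$ is singular a.e. Then (2.6) gives $r_n^*=\delta^2$ for every $n$, so the centre of the ball is a minimax estimator.

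(iii) For an individual model, bounds which use the eigenvectors of $I$ may be better than (2.7). This happens, for instance, when $I$ is a constant matrix that is not scalar.

EXAMPLE 2.1. Let $\Theta=\mathbf R^3$ and $\alpha,\epsilon>0$, and consider the normal model with the analytic mean
$$u(\theta)=\theta+\epsilon\alpha\big(\cos(\theta_3/\epsilon),\ \sin(\theta_3/\epsilon),\ 0\big)^\top .$$
Here $Du=\mathrm{Id}+\alpha ze_3^\top$, where $z=z(\theta)$ is a unit vector orthogonal to $e_3$, and $(Du)^{-1}=\mathrm{Id}-\alpha ze_3^\top$. Thus $\det I\equiv1$. From (2.7) and the risk of $T=X$,
$$3\le r^*\le3+\epsilon^2\alpha^2,\qquad\text{whereas}\quad\operatorname{tr}V(\theta)\equiv3+\alpha^2 .$$
For large $\alpha$ and small $\epsilon\alpha$, the bound (2.7) is almost exact, while $r^*/\operatorname{tr}V$ is almost 0.

EXAMPLE 2.2. Let $p\ge2$, let $\Theta$ be a ball of radius $\delta$, and fix a prior density and $\eta>0$. Choose finitely many disjoint open cubes $Q_l\subset\Theta$ of diameter at most $\eta$ and functions $\chi_l\in C_c^\infty(Q_l)$ with values in $[0,\pi/2]$. This can be done so that $\chi:=\sum_l\chi_l$ equals $\pi/2$ with prior probability at least $1-\eta$. Let
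$$P_\theta(X=l)=\sin^2\chi_l(\theta)\quad(l\ge1),\qquad P_\theta(X=0)=\cos^2\chi(\theta).$$
Then $I=4\nabla\chi\nabla\chi^\top$ is singular, so $r^*=\delta^2$. On the other hand, estimate $\theta$ by the centre of $Q_X$, or by the centre of $\Theta$ if $X=0$. The Bayes risk of this estimator is at most $\eta^2+4\delta^2\eta$. Hence Theorem 2.2 cannot be obtained from a prior density chosen independently of the model.

## 3. Sharpness of the bound: unrestricted case

Fix numbers $0<v_1\le\dots\le v_p$ and put $\bar v:=(v_1\cdots v_p)^{1/p}$. Then $v_1\cdots v_k\le\bar v^k$ for all $k$, with strict inequality for $k<p$ unless the $v_i$ are all equal. We consider two conditions, of which the first implies the second.

(3a) $\Theta=\mathbf R^p$, and $V(\theta)$ has the eigenvalues $v_1,\dots,v_p$ for a.e. $\theta$.

(3b) $\Theta=\mathbf R^p$, and $v(\theta)\ge\bar v$ for a.e. $\theta$.

Write $\sigma_1\ge\dots\ge\sigma_p$ for the singular values of a matrix. We use the following result on prescribed singular values.

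THEOREM A (Dacorogna and Marcellini [9], Chapter 7). *Let $Q\subset\mathbf R^p$ be a closed cube, and let $a_1\ge\dots\ge a_p>0$ be continuous functions on $Q$. Let $w\in C^1(Q;\mathbf R^p)$ satisfy $\prod_{i\le k}\sigma_i(Dw)<\prod_{i\le k}a_i$ on $Q$ for $k=1,\dots,p$. Then there is a Lipschitz map $u:Q\to\mathbf R^p$ such that $u=w$ on $\partial Q$ and $\sigma_i(Du)=a_i$ a.e. for every $i$.*

LEMMA 3.1. *Let $v_1(\theta)\le\dots\le v_p(\theta)$ and $\epsilon(\theta)$ be positive continuous functions on an open set $\Theta$. Let $w\in C^1(\Theta;\mathbf R^p)$ satisfy*
$$\prod_{i\le k}\sigma_i(Dw(\theta))^2\,v_i(\theta)<1\qquad(\theta\in\Theta,\ k=1,\dots,p).\tag{3.1}$$
*Then there is a normal model whose mean satisfies $|u(\theta)-w(\theta)|\le\epsilon(\theta)$, and in which $V(\theta)$ has the eigenvalues $v_i(\theta)$ a.e.*

PROOF. Divide $\Theta$ into a locally finite family of closed cubes with disjoint interiors. For each such cube $Q$, let $M_Q:=\max_Q\{v_1^{-1/2}+\sigma_1(Dw)\}$, and cut $Q$ into finitely many cubes of diameter at most $\min_Q\epsilon/M_Q$. On each small cube apply Theorem A with $a_i=v_i^{-1/2}$. There $u-w$ is $M_Q$-Lipschitz and vanishes on the boundary. Hence the pieces form a locally Lipschitz map with $|u-w|\le\epsilon$. □

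For an unbiased estimator, the matrix of mean squared errors is at least $V$. The next theorem shows what survives of this for arbitrary estimators.

THEOREM 3.1. *Let $\Sigma$ be a positive definite matrix with eigenvalues $s_1\le\dots\le s_p$.*

(I) *Suppose that (3a) holds and that some estimator satisfies $E_\theta(T-\theta)(T-\theta)^\top\le\Sigma$ for all $\theta$. Then*
$$s_1\cdots s_k\ge v_1\cdots v_k\qquad(k=1,\dots,p).\tag{3.2}$$

(II) *If all the inequalities (3.2) hold strictly, such an estimator exists in some normal model satisfying (3a).*

(III) *The infimum of $r^*$ over all models satisfying (3a) is $p\bar v$.*

PROOF. (I) After an orthogonal change of coordinates, $\Sigma=\operatorname{diag}(s_1,\dots,s_p)$. By Fubini's theorem there is $z\in\mathbf R^{p-k}$ such that, for a.e. $t\in\mathbf R^k$, (2.1) holds at $(t,z)$ and $V(t,z)$ has the stated eigenvalues. Let $\tilde m(t)$ consist of the first $k$ coordinates of $m(t,z)$. Then $|\tilde m(t)-t|\le\rho:=(\operatorname{tr}\Sigma)^{1/2}$.

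Let $C_k$ and $I_k$ be the leading $k\times k$ blocks of $C$ and $I$. Restricting $a$ and $h$ in (2.1) to the first $k$ coordinates, we obtain, as for (2.2),
$$(\det D\tilde m)^2\le\det C_k\det I_k\le\frac{s_1\cdots s_k}{v_1\cdots v_k}.$$
The last step uses $C\le\Sigma$ and the interlacing of eigenvalues. Lemma 2.2 on a ball of radius $\delta>\rho$ in $\mathbf R^k$ shows that the right-hand side is at least $(1-\rho/\delta)^{2k}$. Let $\delta\to\infty$.

(II) Take $\tau<1$ such that the eigenvalues of $\tau\Sigma$ still satisfy (3.2) strictly. Then $w(\theta):=(\tau\Sigma)^{-1/2}\theta$ satisfies (3.1). Apply Lemma 3.1 with a constant $\epsilon$ such that $(1+\epsilon^2)\tau\le1$. The estimator $T:=(\tau\Sigma)^{1/2}X$ has $C=\tau\Sigma$ and $b=(\tau\Sigma)^{1/2}(u-w)$. Hence $C+bb^\top\le(1+\epsilon^2)\tau\Sigma\le\Sigma$.

(III) The lower bound is (2.7). For the upper bound, apply (II) to $\Sigma=s\,\mathrm{Id}$ and let $s\downarrow\bar v$. □

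Whether the infimum is attained depends on the dimension.

THEOREM 3.2. *Let $p\le2$, and suppose that (3b) holds and $r^*=p\bar v$. Then $V=\bar v\,\mathrm{Id}$ a.e., and every minimax estimator is sufficient and has the distribution $N(\theta,\bar v\,\mathrm{Id})$.*

PROOF. Rescale $\theta$ so that $\bar v=1$, and let $T$ be minimax. Since $p\le2$, (2.5) with $r=p$ gives $|\det Dm|\le1-|b|^2/2$. Let $\psi\ge0$ be Lipschitz with compact support, and write $L=L_{\sqrt p}$. By Lemma 2.2 and the inequality $y^2-z^2\le2y(y-z)$,
$$\frac12\int\psi(m)^2|b|^2d\theta\le\int\{\psi(m)^2-\psi^2\}\,d\theta\le2\int\psi(m)\,|b|\,L\,d\theta .$$
The Schwarz inequality then gives
$$\int\psi(m)^2|b|^2d\theta\le16\int L^2d\theta .\tag{3.3}$$
Take $\psi(\theta):=\min\{1,(2-\log|\theta|/\log M)_+\}$ with $M$ large. Then $L\le2/(|\theta|\log M)$ for $M/2\le|\theta|\le2M^2$, and $L=0$ elsewhere. Because $p\le2$, the right-hand side of (3.3) tends to 0 as $M\to\infty$. Since $\psi(m)=1$ for $|\theta|\le M-\sqrt p$, we conclude that $b\equiv0$.

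Now $Dm=\mathrm{Id}$, and (2.2) gives
$$1\le\det C\det I\le\det C\le(\operatorname{tr}C/p)^p\le1\qquad\text{a.e.}$$
Hence $C=\mathrm{Id}$ and $\det I=1$ a.e. Taking $a=h$ in (2.1) gives $I\ge\mathrm{Id}$, so $I=\mathrm{Id}$. By (2.1) again, $2\partial_i\xi_\theta$ and $(T_i-\theta_i)\xi_\theta$ are unit vectors in $L^2(\nu)$ with inner product 1, so they coincide. Therefore, for every $M$, the locally Lipschitz map
$$\theta\mapsto1_{\{|T|\le M\}}\,\xi_\theta\exp(|\theta|^2/4-\theta^\top T/2)\in L^2(\nu)$$
has derivative zero a.e., and is constant. Thus $f_\theta=f_0\exp(\theta^\top T-|\theta|^2/2)$, and $T$ is sufficient. Integration gives $E_0\exp(\theta^\top T)=\exp(|\theta|^2/2)$. So $T$ is $N(0,\mathrm{Id})$ under $P_0$, and hence $N(\theta,\mathrm{Id})$ under $P_\theta$. □

THEOREM 3.3. *Let $p\ge3$. For any $v_1,\dots,v_p$ and any positive integer $n_0$, there is a normal model satisfying (3a) in which*
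$$nr_n^*=p\bar v\qquad\text{for }n=1,\dots,n_0 .$$

PROOF. We may take $\bar v=1$. By (2.7), it suffices to achieve $nr_n^*\le p$. If the $v_i$ are all equal, take $u(\theta)=\theta$ and the sample mean. Suppose they are not, and put
$$q(y):=\frac1{1+|y|^2},\qquad H(y):=q(y)\,y .$$
The matrix $DH=q\,\mathrm{Id}-2q^2yy^\top$ is symmetric with norm at most 1, and
$$|H|^2\le q,\qquad\operatorname{div}H\ge(p-2)q\ge q.\tag{3.4}$$
Let $w(\theta):=\theta-\eta H(\theta)$ with $0<\eta<1/2$. Then $Dw$ is positive definite with trace less than $p$, so $\det Dw<1$. This is (3.1) for $k=p$. For $k<p$, (3.1) holds when $\eta$ is small, because $\sigma_1(Dw)\le1+\eta$ and $v_1\cdots v_k<1$. Lemma 3.1 with $\epsilon=\eta\sqrt q$ gives a model satisfying (3a) in which $e:=u(\theta)-\theta$ obeys
$$|e|\le2\eta\sqrt{q(\theta)}\le1 .$$

For $n\le n_0$, let $Y:=\sqrt n\,\bar X$, which is $N(\mu,\mathrm{Id})$ with $\mu=\sqrt n\,u(\theta)$. Following Stein [18], use the shrinkage estimator $T_n:=\{Y-H(Y)\}/\sqrt n$. Put $A:=Eq(Y)$. By Stein's identity [19] and (3.4),
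$$E|Y-H(Y)-\mu|^2=p+E\{|H(Y)|^2-2\operatorname{div}H(Y)\}\le p-A,$$
and $|EH(Y)|\le\sqrt A$. Hence
$$nR(\theta,T_n)\le p-A+2\sqrt{nA}\,|e|+n|e|^2,$$
which is less than $p$ whenever $9n|e|^2\le A$. By Jensen's inequality and $|u(\theta)|^2\le2(1+|\theta|^2)$,
$$A\ge\frac1{1+p+n|u(\theta)|^2}\ge\frac{q(\theta)}{1+p+2n_0}.$$
It is therefore enough to require also that $36n_0(1+p+2n_0)\eta^2\le1$. □

REMARKS. (i) Theorem 3.2 carries the conclusion of Theorem 2.3 of [17] over to the plane: if $v_\infty=\operatorname{ess\,inf}v\in(0,\infty)$ and $v$ is not a.e. constant, then (2.7) is strict. This fails for $p\ge3$. Taking $u=w$ in the last proof gives an analytic model with $v(\theta)>v_\infty=1$ everywhere and $r^*=p$.

(ii) The division between $p\le2$ and $p\ge3$ is the one found by Stein [18] and Brown [6] for the normal mean, and the logarithmic cutoff is the usual device in that theory. Theorem 3.2 contains the admissibility of the observation in the bivariate normal shift.

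(iii) For each fixed model satisfying (3a), the local asymptotic minimax theorem [14] gives $\liminf_n nr_n^*\ge v_1+\dots+v_p$. So $n_0$ cannot be taken infinite unless the $v_i$ are all equal.

(iv) The means supplied by Theorem A are only Lipschitz. For $p\ge3$ and general $v_i$, we do not prove that $p\bar v$ is also the infimum over smooth models. For $p=2$ it is, as the following example shows without using Theorem A.

EXAMPLE 3.1. Let $p=2$, $v_1<v_2$ and $v_1v_2=1$. Define $\alpha>0$ by $2+\alpha^2=v_1+v_2$. Then the matrices $S_\pm:=\begin{pmatrix}1&\pm\alpha\\0&1\end{pmatrix}$ have the singular values $v_1^{-1/2}$ and $v_2^{-1/2}$. Given $0<\kappa<1$ and $\epsilon>0$, take an odd function $\gamma$ of period $\epsilon$ such that $\gamma$ and $|\gamma|$ are smooth, $|\gamma|\le1$, and $|\gamma|$ has mean value $\kappa$. Put
$$u(\theta):=\kappa\Big(\theta_1+\alpha\int_0^{\theta_2}\gamma,\ \int_0^{\theta_2}|\gamma|\Big)^\top .$$
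At each point $Du=\kappa S_\pm\operatorname{diag}(1,|\gamma|)$. So the eigenvalues of
$$G:=Du^\top Du=\kappa^2\begin{pmatrix}1&\alpha\gamma\\ \alpha\gamma&(1+\alpha^2)\gamma^2\end{pmatrix},$$
in decreasing order, are at most $\kappa^2/v_1$ and $\kappa^2/v_2$. Since $G$ is never scalar, the corresponding spectral projections $\Pi_1,\Pi_2$ are smooth. Thus $\Pi_1/v_1+\Pi_2/v_2-G$ is a smooth periodic Riemannian metric. By Nash's theorem [16], applied on a torus, it equals $D\tilde u^\top D\tilde u$ for some smooth map $\tilde u$ into a Euclidean space.

The normal model with mean $(u,\tilde u)$ is smooth, and its $V(\theta)$ has the eigenvalues $v_1,v_2$ at every $\theta$. Dividing the first two coordinates of $X$ by $\kappa$ and $\kappa^2$ gives an estimator with risk at most $\kappa^{-2}+\kappa^{-4}+(1+\alpha^2)\epsilon^2$. This is as close to 2 as we please, although $r^*>2$ by Theorem 3.2.

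## 4. Determinant bounds: asymptotic case

On a bounded parameter space, (2.6) gives a bound for $nr_n^*$ with a correction of order $n^{-1/2}$. The inequality (2.4) improves this under the following condition.

(4a) There is a constant $0<v_*<\infty$ such that $v(\theta)\ge v_*$ for a.e. $\theta\in\Theta$.

Let $\Lambda$ be the infimum of $\int|\nabla\psi|^2$ over $\psi\in C_c^\infty(\Theta)$ with $\int\psi^2=1$. For bounded $\Theta$ this is the first Dirichlet eigenvalue.

THEOREM 4.1. *Suppose that (4a) holds, and put $\rho:=(pv_*/n)^{1/2}$. Let $\psi$ be a compactly supported Lipschitz function which vanishes outside $\Theta_\rho$ and has $\int\psi^2=1$. Then*
$$\frac{nr_n^*}{pv_*}\ge1-\frac{4v_*}{pn}\int L_\rho^2\,d\theta .\tag{4.1}$$
*Consequently, with a remainder depending only on $\Theta$ and $v_*$,*
$$\frac{nr_n^*}{pv_*}\ge1-\frac{4\Lambda v_*}{pn}-o\Big(\frac1n\Big).\tag{4.2}$$

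PROOF. If $r_n^*\ge\rho^2$, then (4.1) is trivial. Otherwise apply (2.4) to the sample, with $r_n^*<r<\rho^2$, to get
$$1\le\Big(\frac{nr}{pv_*}\Big)^{p/2}\Big(1+\frac{2v_*}n\int L_\rho^2\,d\theta\Big).$$
Let $r\downarrow r_n^*$ and use $(1+y)^{-2/p}\ge1-2y/p$. This proves (4.1). A fixed $\psi\in C_c^\infty(\Theta)$ vanishes outside $\Theta_\rho$ for large $n$, and $\int L_\rho^2\to\int|\nabla\psi|^2$. Taking the infimum over $\psi$ gives (4.2). □

EXAMPLE 4.1. If $\Theta$ is a ball and $X\sim N(\theta,v_*\mathrm{Id})$, then equality holds in (4.2) by Bickel [4] (see also Levit [15]). Thus the constant $4\Lambda$ cannot be improved. To second order, the spherical normal shift has the least minimax risk among all models on the ball with $\det I\le v_*^{-p}$. For an interval of length $2\delta$, the correction in (4.2) is $\pi^2v_*/(\delta^2n)$, as in Theorem 3.1 of [17].

Finally, we let the eigenvalues depend on $\theta$.

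THEOREM 4.2. *Let $v_1(\theta)\le\dots\le v_p(\theta)$ be positive continuous functions on $\Theta$, and suppose that their geometric mean $v(\theta)$ has a finite supremum $v^*$. Let $\underline r_n$ be the infimum of $r_n^*$ over all models in which $V(\theta)$ has these eigenvalues a.e. Then*
$$n\underline r_n\le pv^*\quad\text{for all }n,\qquad\lim_{n\to\infty}n\underline r_n=pv^* .$$
*If, moreover, $v(\theta)\ge v^*-c|\theta-\theta_0|^d$ near some $\theta_0\in\Theta$, where $c,d>0$, then $n\underline r_n=pv^*-O(n^{-d/(d+2)})$.*

PROOF. For $s>v^*$, the map $w(\theta):=\theta/\sqrt s$ satisfies (3.1). In the model given by Lemma 3.1 with a constant $\epsilon$, the risk of $\sqrt s\,\bar X$ is at most $ps/n+s\epsilon^2$. Letting $\epsilon\downarrow0$ and $s\downarrow v^*$ gives the upper bound.

For $0<\eta<v^*$, choose a ball on which $v\ge v^*-\eta$. Applying (2.6) to the sample on this ball gives $\liminf_n n\underline r_n\ge p(v^*-\eta)$, and the limit follows.

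For the last assertion, restrict the parameter to the ball with centre $\theta_0$ and radius $\delta:=n^{-1/(d+2)}$. This does not increase $r_n^*$. For large $n$, (4a) holds on the ball with $v_*=v^*-c\delta^d$, and $\rho<\delta/2$. Take $\psi$ proportional to $(\delta/2-|\theta-\theta_0|)_+$, so that $\int L_\rho^2=O(\delta^{-2})$. Then (4.1) gives, uniformly over the models,
$$nr_n^*\ge pv^*-O(\delta^d+n^{-1}\delta^{-2})=pv^*-O(n^{-d/(d+2)}).\qquad\square$$

REMARK. The exponent is that of Theorem 3.3 of [17]. For a single model the asymptotic lower bound is $\sup\operatorname{tr}V$, by [14]. Theorem 4.2 shows that the best bound holding uniformly over models with the same eigenvalues is $p\sup(\det V)^{1/p}$. The two always agree when $p=1$.
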